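\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\oW}{\overline{W}}
\newcommand{\oJ}{\overline{J}}

\begin{document}

\title{On Jacobians of Deep Neural Networks:\\ the $k$-Wise Independent Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the singular value distribution of the input-output Jacobian of a fully connected random network of fixed depth and width $n\to\infty$. Pastur and Slavin proved that it obeys the mean field (free probability) formula if the weights are i.i.d.\ with finite fourth moment and the activation is bounded with a bounded continuous derivative. We find how far the independence can be relaxed. We keep their conditions on the marginal laws, take a normalized input with bounded empirical fourth moment, and require only that any $k$ of the weights and biases be independent. For one layer any $k\to\infty$ is enough. For two or more layers the answer depends on the smoothness of the activation. The required $k$ is of exact order $(\log n)^{1/2}$ for erf, $(\log n)^{2/3}$ for tanh and $\log n/\log\log n$ for softsign, and the last order is sufficient for every activation of the class. For $k$ above a large multiple of the threshold the formula holds in probability. For $k$ below a small multiple we construct networks whose singular value distribution converges to the Dirac mass at zero.
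\end{abstract}

\section{Introduction}

Wide networks with random parameters are the standard model of deep learning at initialization. A fully connected network of depth $L$ and width $n$ takes an input $x^0\in\R^n$ to the output $x^L$ by the recurrence
\begin{equation}\label{rec}
y^l=W^lx^{l-1}+b^l,\quad x^l_j=\varphi(y^l_j),\quad W^l=n^{-1/2}X^l,\quad l=1,\dots,L .
\end{equation}
We call the entries of the $n\times n$ matrices $X^l$ and of the vectors $b^l$ the \emph{parameters}. Writing $|u|_p=(n^{-1}\sum_j|u_j|^p)^{1/p}$ for $u\in\R^n$, we assume throughout that:

\smallskip
(i) every weight $X^l_{j\alpha}$ has a fixed law $\mu$ with zero mean, unit variance and finite fourth moment $m_4$, and every bias $b^l_j$ has a fixed law $F$ with zero mean and finite positive variance;

(ii) the activation $\varphi$ is continuously differentiable and not constant, $|\varphi|\le\Phi_0$ and $|\varphi'|\le\Phi_1$;

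(iii) the depth $L$ is fixed and the input is deterministic, with $|x^0|_2=\sigma>0$ for all $n$ and $\sup_n|x^0|_4<\infty$.
\smallskip

The propagation of gradients is governed by the Jacobian $J=\partial x^L/\partial x^0$. We have
\begin{equation}\label{jac}
J=D^LW^L\cdots D^1W^1,\qquad D^l=\mathrm{diag}\{\varphi'(y^l_j)\}_{j=1}^n .
\end{equation}
Let $\nu_{M^L_n}$ be the Normalized Counting Measure (NCM) of the eigenvalues of $M^L_n=JJ^T$. Pastur and Slavin \cite[Theorem 2.5]{PS} proved, under a weaker condition on the input, that if the parameters are jointly independent, then $\nu_{M^L_n}$ converges weakly with probability 1 to
\begin{equation}\label{mf}
\nu_{M^L}=(\nu_{K^L}\boxtimes\nu_{MP})\boxtimes\cdots\boxtimes(\nu_{K^1}\boxtimes\nu_{MP}).
\end{equation}
Here $\boxtimes$ is the free multiplicative convolution, $\nu_{MP}$ is the Marchenko--Pastur law on $[0,4]$, and $\nu_{K^l}$ is the law of $\varphi'(\sigma_l\gamma+b)^2$, where $\sigma_1=\sigma$ and $\sigma_{l+1}^2=\E\{\varphi^2(\sigma_l\gamma+b)\}$. Here and below $\gamma$ is a standard Gaussian variable and $b$ is independent of it with law $F$. The first moment of (\ref{mf}) is positive, so $\nu_{M^L}\ne\delta_0$.

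Formula (\ref{mf}) was proposed in \cite{PSG} and proved for Gaussian weights in \cite{Pa,Ya}. Later work treats orthogonal weights \cite{CH}, general architectures with independent non-Gaussian weights \cite{GY}, and the Gaussian limit of the outputs for such weights \cite{Ha,Ce}. The paper \cite{DHSSY} studies the norm of the product (\ref{jac}) for sparse or weakly correlated Gaussian weights, with independent layers and with $D^l$ independent of the weights. Related universality theorems for message passing are given in \cite{WZF}.

Our question comes from the way independence is used in \cite{PS}. The estimate of quadratic forms on which that proof rests (Proposition 3.1 (iv) there) involves only four weights at a time. The central limit theorem for $y^1_j$ needs only $k$-wise independence with $k\to\infty$ arbitrarily slowly (cf.\ \cite{DGJSV}), and this is also enough for the Marchenko--Pastur and semicircle laws \cite{BT,SXT}. One could expect the same of (\ref{mf}). However, the induction over layers in \cite{PS} conditions on entire layers and uses the boundedness of $\|W^l\|$, and neither step is available under limited independence.

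Let $\mathcal P_n(k)$ be the set of joint laws of the parameters which have the marginals (i) and under which any $\lfloor k\rfloor$ parameters are independent. Our goal is to find the least $k$ for which (\ref{mf}) holds throughout $\mathcal P_n(k)$. For every $L\ge2$, and up to constant factors, the answer for three standard sigmoids is as follows.
\begin{center}
\begin{tabular}{c|ccc}
$\varphi(t)$ & $\mathrm{erf}\,t$ & $\tanh t$ & $t/(1+|t|)$ (softsign)\\ \hline
$k$ & $(\log n)^{1/2}$ & $(\log n)^{2/3}$ & $\log n/\log\log n$
\end{tabular}
\end{center}
Below these thresholds the NCM can converge to $\delta_0$, whatever the marginal laws (i) are, Gaussian ones included. Thus the activation decides how much independence is needed, although it has little effect on the spectra computed in \cite[Figure 2]{PS}.

The exponents come from a balance of two quantities. A matrix $W^2$ with $k$-wise independent entries can have a singular value of size $n^{c/k}$. The corresponding singular vector can be correlated with the part of $x^1$ that is orthogonal to all functions of $k$ parameters. For $\tanh$ this part has size about $e^{-c\sqrt k}$, and $n^{1/k}e^{-\sqrt k}=1$ at $k=(\log n)^{2/3}$.

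We know of no earlier result, positive or negative, on (\ref{mf}) under limited independence. Several of our tools have precedents. Large eigenvalues under $k$-wise independence were studied in \cite{AN}, and bounds on the norm in \cite{ST}. Hiding an eigenvalue from low degree polynomials in a rotation invariant ensemble is an idea of \cite{BHJK}; there the reference law is not a product law and the outlier is very close to the bulk. The correction of almost $k$-wise independence to exact independence is that of \cite{AGM}. Combinations of noise operators that annihilate low degree polynomials appear in \cite{Ka}. Our positive results use sandwiching polynomials \cite{Ba,DGJSV} and Taylor expansion after Fourier smoothing \cite{KNW,DKN}. The new points are an exact moment matching that hides a diverging singular value, its coupling to the preceding layer, and a multiscale approximation whose degree, for the smooth activations above, grows only by a constant factor per layer.

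The paper has two more sections. Section 2 states the construction (Theorem \ref{t:con}) and then states and proves the main result (Theorem \ref{t:main}). Section 3 proves Theorem \ref{t:con} and the auxiliary results.

\section{Main Result and its Proof}

We write $\Lambda=\log n$ and take $n$ large. The letters $C,c$ denote positive constants that may depend on the data in (i) -- (iii) but not on $n$. The product law is $\PP_0$, its expectation is $\E_0$, and $O_P(\cdot)$ refers to boundedness in probability under the laws being considered.

We first measure the part of a neuron that $k$ parameters cannot detect. Let $X=\{X_\alpha\}_{\alpha=1}^n$ be i.i.d.\ with law $\mu$, let $b$ be independent of $X$ with law $F$, and put $\eta=n^{-1/2}\sum_\alpha X_\alpha x^0_\alpha$. Set
\begin{equation}\label{Gam}
\Gamma_n(k)=\sup_h\E\{h(X,b)\varphi(\eta+b)\},
\end{equation}
where the supremum is over real measurable $h$ such that
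\begin{equation}\label{hcond}
|h|\le1,\qquad \E\{h\mid \{X_\alpha\}_{\alpha\in I},\,b\}=0\quad\text{whenever }|I|\le k .
\end{equation}
Clearly $\Gamma_n(k)$ does not increase with $k$.

\begin{theorem}\label{t:con}
Assume (i) -- (iii), $L\ge2$ and $\varphi'(t)\to0$ as $|t|\to\infty$. Suppose that along some sequence $n\to\infty$ the integers $k=k_n$ satisfy
\begin{equation}\label{crit}
2\le k\le\frac{\Lambda}{10\log\Lambda},\qquad \Gamma_n(k)\ge n^{-1/(4k)} .
\end{equation}
Then there are laws $\PP_n\in\mathcal P_n(k_n)$ under which, along this sequence and in probability,
\begin{equation}\label{sat}
n^{-1}\#\{j:|y^2_j|\le K\}\to0\quad\text{for every }K<\infty,
\end{equation}
and $\nu_{M^L_n}\to\delta_0$ weakly.
\end{theorem}

This theorem is proved in Section 3.

\begin{remark}
In the construction all parameters other than the entries of $X^2$ are jointly independent. Relation (\ref{sat}) shows that the Gaussian description of the second layer fails along with (\ref{mf}).
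\end{remark}

Our main result is the following.

\begin{theorem}\label{t:main}
Assume (i) -- (iii).

\smallskip\noindent
{\rm I.} There is $C<\infty$ such that, for every sequence $\PP_n\in\mathcal P_n(k_n)$, the NCM $\nu_{M^L_n}$ converges weakly in probability to (\ref{mf}) in each of the following cases:

(a) $k_n\ge C\log n/\log\log n$;

(b) $k_n\ge C(\log n)^{2/(2+a)}$, where $a\in(0,2]$ is fixed and
\begin{equation}\label{four}
\varphi'(t)=\int e^{i\omega t}g(\omega)\,d\omega,\qquad |g(\omega)|\le C_0e^{-c_0|\omega|^a},\quad c_0>0;
\end{equation}

(c) $k_n\to\infty$ and, in addition, either $L=1$, or the layers $(X^l,b^l)$ are mutually independent, or each matrix $X^l$ has jointly independent entries.

\smallskip\noindent
{\rm II.} Let $L\ge2$ and $\varphi'(t)\to0$ as $|t|\to\infty$. There are $c>0$ and $\PP_n\in\mathcal P_n(k_n)$ such that $\nu_{M^L_n}\to\delta_0$ weakly in probability along a subsequence of widths in each of the following cases:

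(d) $k_n=c\log n/\log\log n$ and $\varphi\notin C^\infty(\R)$;

(e) $k_n=c(\log n)^{2/(2+a)}$, where $a\in(0,2]$ is fixed, $\varphi\in C^\infty(\R)$, and for some $t_0\in\R$
\begin{equation}\label{rough}
\limsup_{m\to\infty}\big(|\varphi^{(m)}(t_0)|\,(m!)^{-1/a}\big)^{1/m}>0;
\end{equation}

(f) $k_n\to\infty$ sufficiently slowly, with no further condition on $\varphi$.
\end{theorem}

\begin{corollary}\label{c:ex}
Assume (i), (iii) and $L\ge2$. Let $\varphi$ be $\mathrm{erf}$, $\tanh$ or softsign, and let $k_n^*$ be $(\log n)^{1/2}$, $(\log n)^{2/3}$ or $\log n/\log\log n$ respectively. Then $\nu_{M^L_n}\to\nu_{M^L}$ for all $\PP_n\in\mathcal P_n(Ck_n^*)$, while $\nu_{M^L_n}\to\delta_0$ for some $\PP_n\in\mathcal P_n(ck_n^*)$. Both limits are weak limits in probability along the whole sequence of widths.
\end{corollary}

\begin{remark}
(i) Every exponent in $[1/2,1)$ occurs. Indeed, let $\varphi$ be the distribution function of the symmetric stable law with characteristic function $e^{-|\omega|^a}$. Then (\ref{four}) holds. For even $m$ we have $|\varphi^{(m+1)}(0)|=\pi^{-1}\int_0^\infty\omega^me^{-\omega^a}d\omega$, so (\ref{rough}) holds by Stirling's formula.

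(ii) For $a=1$ condition (\ref{rough}) says that some Taylor series of $\varphi$ has a finite radius of convergence. Hence the exponent is also $2/3$ for $\arctan$ and for the logistic function.

(iii) By (c), a counterexample with $k_n\to\infty$ needs dependence both inside a weight matrix and between layers.

(iv) We do not determine the best constants or their dependence on $L$. Activations outside the class (ii) of the Introduction, such as ReLU, are not covered.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
We begin with part II. Let $H_j$ be the Hermite polynomials, orthonormal for the law of $\gamma$, and put
\begin{align}
G_b(\omega)&=\E_\gamma\{e^{i\omega\sigma\gamma}\varphi(\sigma\gamma+b)\}, &\mathcal G(\omega)&=\E_b|G_b(\omega)|,\label{G}\\
c_j(b)&=\E_\gamma\{H_j(\gamma)\varphi(\sigma\gamma+b)\}, &\mathcal E(m)&=\sum_{j>m}\E_b\{c_j^2(b)\}.\label{Em}
\end{align}
Lemma \ref{l:test} bounds $\Gamma_n$ from below by $\mathcal G$ and by $\mathcal E$, and Lemma \ref{l:reg} bounds these in terms of the regularity of $\varphi$. We use them to check (\ref{crit}) for $k=\lfloor k_n\rfloor$. In (d) and (e) the first condition of (\ref{crit}) is clear for small $c$.

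(d) There are $K$ and arbitrarily large $\omega$ with $\mathcal G(\omega)\ge\omega^{-K}$. Take any $n$ with $\omega^2\le\Lambda\le2\omega^2$. Then (\ref{test2}) applies and gives $\Gamma_n(k)\ge\omega^{-K}/4$, whereas $n^{-1/(4k)}\le\Lambda^{-1/(4c)}$. So (\ref{crit}) holds for small $c$.

(e) If $a<2$, there are $K$ and arbitrarily large $\omega$ with $\mathcal G(\omega)\ge e^{-K\omega^a}$. Take any $n$ with $\omega^{2+a}\le\Lambda\le2\omega^{2+a}$. Then $k\le2c\omega^2$, so for small $c$ the bound (\ref{test2}) applies and
\[
\Gamma_n(k)\ge e^{-K\omega^a}/4\ge e^{-\omega^a/(8c)}\ge n^{-1/(4k)} .
\]
If $a=2$, there are $K$ and arbitrarily large $m$ with $\mathcal E(m)\ge e^{-Km}$. Take any $n$ with $m^2\le\Lambda\le2m^2$. For small $c$ we have $k\le2cm\le m$, and (\ref{test1}) gives
\[
\Gamma_n(k)\ge\Gamma_n(m)\ge e^{-(K+2)m}\ge e^{-m/(8c)}\ge n^{-1/(4k)} .
\]

(f) Since $\varphi$ is not a polynomial, $\mathcal E(k)>0$ for all $k$. By (\ref{test1}), condition (\ref{crit}) holds for every fixed $k\ge2$ and all large $n$. Hence it holds if $k_n\to\infty$ slowly enough.

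Part II now follows from Theorem \ref{t:con}.

\medskip
We turn to part I and treat (a) and (b) together. Put $\beta=2/a\ge1$ in case (b), and
\begin{equation}\label{w}
w_A(R)=e^{AR}\ \text{ in case (a)},\qquad w_A(R)=AR^\beta\ \text{ in case (b)}.
\end{equation}
Write $\PP=\PP_n$ and $\E$ for its expectation. Since $\mathcal P_n(k)$ decreases with $k$, we may assume that $k=k_n$ is an even integer not exceeding $\Lambda$.

\emph{Step 1: truncation.} A function of the parameters has \emph{degree} at most $d$ if it is a finite sum of bounded measurable functions, each depending on at most $d$ parameters. If $f$ has degree at most $k$, then $\E f=\E_0f$.

Let $\oW^l=n^{-1/2}\overline X^l$, where the entries of $\overline X^l$ are the variables $X^l_{j\alpha}\mathbf 1\{|X^l_{j\alpha}|\le n^{1/5}\}$ minus their means. Then $\E|X^l_{j\alpha}-\overline X^l_{j\alpha}|\le2m_4n^{-3/5}$. The components of $x^{l-1}$ are bounded for $l\ge2$, and $x^0$ is deterministic with $|x^0|_1\le\sigma$. Therefore
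\begin{equation}\label{trunc}
\E|(W^l-\oW^l)x^{l-1}|_1\le Cn^{-1/10}.
\end{equation}
By (\ref{norm}) we have $\E\|\oW^l\|^k\le\E_0\Tr(\oW^l(\oW^l)^T)^{k/2}\le nC^k$, so
\begin{equation}\label{normk}
\|\oW^l\|=O_P(n^{1/k}).
\end{equation}

We also need crude moment bounds. In this proof $\|\cdot\|_p$ is the norm of $L^p(\PP_0)$. For $1\le d\le\Lambda/8$, say that $f$ has \emph{order} at most $d$ if it has degree at most $d$ and $\|f\|_{\Lambda/d}\le\Lambda^d$. This property is monotone in $d$. In the indicated range it obeys three rules.

(R1) Orders add under multiplication, by H\"older's inequality.

(R2) Let $f_i$ have order at most $d$, and let $u_i$ be functions of one and the same bias with $\sum_i\sup|u_i|\le e^{d'}$, $d'\ge1$. Then $\sum_iu_if_i$ has order at most $d+d'$.

(R3) Let a vector $V$ depend only on the layers preceding $l$ and have components of order at most $d$. Then the components of $\oW^lV$ have order at most $d+1$. Indeed, conditioning on $V$ and using (\ref{bern}) with $p=\Lambda/d\ge4$, we get $\|(\oW^lV)_j\|_p\le C\sqrt p\,\max_\alpha\|V_\alpha\|_p$.

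\emph{Step 2: induction over layers.} Below we define constants $1\le A_1\le\dots\le A_L$ which do not depend on $n$, on $k$, or on the number $R$ that we now introduce. Let $R=2^S\to\infty$, with $S$ an integer, satisfy
\begin{equation}\label{R1}
2w_{A_L}(R)\le\min\{k,\Lambda^{1-\varepsilon_0}\}
\end{equation}
for a fixed $\varepsilon_0>0$, and
\begin{equation}\label{R2}
R\ge2L\Lambda/k .
\end{equation}
This is possible when the constant $C$ of the theorem is large. In case (a) take $R$ between $(4A_L)^{-1}\log\Lambda$ and twice this number. In case (b) take $R$ between $\Lambda^{1/(1+\beta)}$ and twice this number, and note that $\beta/(1+\beta)=2/(2+a)$. By (\ref{R1}),
\begin{equation}\label{crude}
e^R=n^{o(1)},\qquad \|f\|_8\le n^{o(1)}\ \text{ for all $f$ of order at most }w_{A_L}(R).
\end{equation}

We claim that for each $l\le L$ there are vectors $V_0,\dots,V_S$, which are functions of the layers preceding $l$ and do not depend on the choice of $\PP$, with the following properties.

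(H1) The components of $\Delta_t:=\oW^lV_t$ have order at most $w_{A_l}(2^t)$.

(H2) The event $\mathcal A_l=\{|V_t|_4\le A_le^{-2^t},\ 0\le t\le S\}$ satisfies $\PP_0(\mathcal A_l^c)\le n^{-1+o(1)}$.

(H3) Under $\PP$, the vector $u^l:=x^{l-1}-\sum_{t\le S}V_t$ satisfies $|u^l|_2=O_P(n^{(l-1)/k}e^{-R})$.

\noindent
We write $Y_s=\Delta_0+\dots+\Delta_s$, so that
\begin{equation}\label{split}
y^l=b^l+Y_S+\oW^lu^l+(W^l-\oW^l)x^{l-1}.
\end{equation}
Let $\mathcal F$ be generated by the layers preceding $l$. By (\ref{bern}), on $\mathcal A_l$ we have
\begin{equation}\label{subg}
\big(\E_0\{|\Delta_{t,j}|^p\mid\mathcal F\}\big)^{1/p}\le B\sqrt p\,e^{-2^t},\qquad 1\le p\le n^{1/10},\quad B=CA_l .
\end{equation}

For $l=1$ take $V_0=x^0$ and $V_t=0$ for $t\ge1$; then (H1) follows from (\ref{bern}). Suppose the claim holds for some $l<L$. Let $T_s,Q_s$ be the polynomials of Lemma \ref{l:neuron} for the constant $B$ in (\ref{subg}). Define vectors $U_s,Z_s,V'_s$ for $0\le s\le S$ by
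\[
U_{s,j}=T_s(b^l_j;\Delta_{0,j},\dots,\Delta_{s,j}),\quad Z_{s,j}=Q_s(\Delta_{0,j},\dots,\Delta_{s,j}),\quad V'_s=U_s-U_{s-1},
\]
with $U_{-1}=0$. We show that the $V'_s$ satisfy the claim for $l+1$.

By (H1), Lemma \ref{l:neuron} (ii) and (R1) -- (R3), the components of $U_s$, $Z_s$, $V_s'$ and $\oW^{l+1}V'_s$ have order at most $w_{A_{l+1}}(2^s)$, provided $A_{l+1}$ is large in terms of $A_l$. This gives (H1).

By Lemma \ref{l:neuron} (i), we have $|V'_{0,j}|\le\Phi_0+Z_{0,j}$ and
\[
|V'_{s,j}|\le Z_{s,j}+Z_{s-1,j}+\Phi_1|\Delta_{s,j}|,\qquad s\ge1 .
\]
By (\ref{subg}) and Lemma \ref{l:neuron} (iii), it follows that $\E_0\{|V'_s|_4^4\mid\mathcal F\}\le(Ce^{-2^s})^4$ on $\mathcal A_l$. Under $\PP_0$ the components of $V'_s$ are i.i.d.\ given $\mathcal F$. Chebyshev's inequality and (\ref{crude}) therefore yield
\[
\PP_0\big\{|V'_s|_4^4>\E_0\{|V'_s|_4^4\mid\mathcal F\}+e^{-4R}\big\}\le n^{-1}e^{8R}\|V'_{s,1}\|_8^8\le n^{-1+o(1)} .
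\]
A union bound over $s\le S$ gives (H2), after enlarging $A_{l+1}$.

Finally, $\sum_{s\le S}V'_s=U_S$. Use (\ref{split}), the Lipschitz bound for $\varphi$ and the inequality $|\varphi(t)-\varphi(t')|^2\le2\Phi_0\Phi_1|t-t'|$ to obtain
\begin{equation}\label{err}
|x^l-U_S|_2\le|Z_S|_2+\Phi_1|\oW^lu^l|_2+\big(2\Phi_0\Phi_1|(W^l-\oW^l)x^{l-1}|_1\big)^{1/2}.
\end{equation}
The degree of $|Z_S|_2^2$ is at most $k$ by (\ref{R1}). Splitting according to $\mathcal A_l$ and using Lemma \ref{l:neuron} (iii) and (\ref{crude}), we get
\begin{equation}\label{transfer}
\E|Z_S|_2^2=\E_0|Z_S|_2^2\le Ce^{-4R}+n^{o(1)}\PP_0(\mathcal A_l^c)^{1/2}\le C'e^{-4R}.
\end{equation}
The other two terms of (\ref{err}) are controlled by (\ref{normk}), (H3) and (\ref{trunc}). This proves (H3) for $l+1$, and hence the claim.

\emph{Step 3: approximation of $D^l$ in bounded degree.} Fix $l$. By (\ref{R2}) we have $n^{L/k}e^{-R}\le e^{-R/2}$. Thus (\ref{split}), (\ref{trunc}), (\ref{normk}) and (H3) give
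\begin{equation}\label{yY}
|y^l-b^l-Y_S|_1\to0\quad\text{in probability}.
\end{equation}
Arguing as in (\ref{transfer}), we deduce from (\ref{subg}) that for fixed $s$ and fixed even $p$
\begin{equation}\label{Ys}
\E|Y_S-Y_s|_2^2\le Ce^{-2^s}+o(1),\qquad \E|Y_s|_p^p\le(C\sqrt p)^p+o(1),
\end{equation}
with $C$ independent of $s$ and $p$. For the second bound, note that the components of $Y_s$ have bounded order, so that $\|Y_{s,j}\|_{2p}\le n^{o(1)}$. In particular, the law of $y^l_j$ with a uniformly random index $j$ is tight.

Fix an even $p$ and $\varepsilon\in(0,1)$. Let $\psi=\varphi'*\mathcal K_\Omega$, where $\mathcal K_\Omega$ is the kernel of Proposition \ref{p:facts} (v). Then $|\psi^{(i)}|\le\Phi_1\Omega^i$ for $i\ge0$, and $\psi\to\varphi'$ locally uniformly as $\Omega\to\infty$. Let $\widetilde D^l$ be diagonal with entries
\[
\widetilde D^l_j=\sum_{i<q}\psi^{(i)}(b^l_j)\,Y_{s,j}^i/i! .
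\]
We choose $\Omega$, $s$ and $q$ in this order, measuring errors by $\limsup_n(\E|\cdot|_p^p)^{1/p}$. By tightness and boundedness, $\varphi'(y^l)-\psi(y^l)$ is small for large $\Omega$. Since $\psi$ is bounded and Lipschitz, (\ref{yY}) and (\ref{Ys}) make $\psi(y^l)-\psi(b^l+Y_s)$ small for large $s$. By (\ref{Ys}), the Taylor remainder contributes at most $\Phi_1(C\Omega\sqrt{pq})^q/q!$, which tends to zero as $q\to\infty$. Hence
\begin{equation}\label{DD}
\limsup_n\big(\E|D^l-\widetilde D^l|_p^p\big)^{1/p}\le\varepsilon ,
\end{equation}
and the entries of $\widetilde D^l$ have degree bounded in $n$. Here, for a matrix, $|\cdot|_p$ is applied to the vector of singular values. Since $\PP_0\in\mathcal P_n(k)$, we may choose $\Omega,s,q$ so that (\ref{DD}) holds for $\PP_0$ as well.

\emph{Step 4: moments.} Put $\oJ=D^L\oW^L\cdots D^1\oW^1$, with the same $D^l$ as in (\ref{jac}). Since $\E|W^l-\oW^l|_2^2\to0$, Proposition \ref{p:facts} (i) shows that $|J-\oJ|_{2/L}\to0$ in probability. By the same proposition we may replace $J$ by $\oJ$, both under $\PP$ and under $\PP_0$.

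Let $\tau_r=n^{-1}\Tr(\oJ\,\oJ^T)^r$ and let $\mathfrak m_r$ be the $r$th moment of (\ref{mf}). By (\ref{norm}), all moments of $\|\oJ\|$ under $\PP_0$ are bounded in $n$. Hence the theorem of \cite{PS} implies $\E_0(\tau_r-\mathfrak m_r)^2\to0$.

Take $p=8Lr$ in Step 3, and define $\widetilde\tau_r$ like $\tau_r$ with $\widetilde D^l$ in place of $D^l$. We have $\E|\oW^l|_p^p=\E_0|\oW^l|_p^p\le C^p$. Replace the diagonal factors one at a time and apply H\"older's inequality, both for traces and for expectations. By (\ref{DD}), the $L^2$ norm of $\tau_r-\widetilde\tau_r$ is at most $C_r\varepsilon+o(1)$ under either law. Moreover, $\widetilde\tau_r$ has bounded degree, so for large $n$
\[
\E(\widetilde\tau_r-\mathfrak m_r)^2=\E_0(\widetilde\tau_r-\mathfrak m_r)^2 .
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we find $\E(\tau_r-\mathfrak m_r)^2\to0$ for every $r$. The measure (\ref{mf}) has compact support, so (a) and (b) follow.

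For (c) we repeat the proof of (a). The factor $n^{1/k}$ was used only to bound $|\oW^lu^l|_2$. If $L=1$, then $u^1=0$. If the layers are independent, then $\E\{|\oW^lu^l|_2^2\mid\mathcal F\}\le|u^l|_2^2$ by pairwise independence. If $X^l$ has independent entries, then $\|\oW^l\|=O_P(1)$ by (\ref{norm}). In each case (H3) holds with $O_P(e^{-R})$, so (\ref{R2}) is not needed. Condition (\ref{R1}) holds if $R\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ex}]
The derivatives of erf and $\tanh$ have Fourier transforms $2e^{-\omega^2/4}$ and $\pi\omega/\sinh(\pi\omega/2)$. So the first assertion follows from (b) for these functions, and from (a) for softsign. The proof of part II covers all large $n$ once its lower bounds for $\mathcal G$ or $\mathcal E$ hold at all large arguments. We check this in the three cases. Let $p_\sigma$ be the density of $\sigma\gamma$, so that $G_b(\omega)=\int e^{i\omega t}\varphi(t+b)p_\sigma(t)\,dt$.

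For $\tanh$, move the contour to $\Im t=\pi$. It crosses one pole, at $t=-b+i\pi/2$, and $|p_\sigma(-b+i\pi/2)|\ge p_\sigma(b)$. Hence $|G_b(\omega)|\ge2\pi p_\sigma(b)e^{-\pi\omega/2}-Ce^{-\pi\omega}$, and $\mathcal G(\omega)\ge ce^{-\pi\omega/2}$ for large $\omega$.

For softsign, $\varphi''$ jumps by $-4$ at the origin. Integration by parts gives $|G_b(\omega)|=4p_\sigma(b)\omega^{-3}+O(\omega^{-4})$ uniformly in $b$. Hence $\mathcal G(\omega)\ge c\omega^{-3}$ for large $\omega$.

For erf, put $\tau^2=\sigma^2+1/2$. Then $\E_\gamma\varphi'(\sigma\gamma+b)=2p_\tau(b)$, and Gaussian integration by parts gives
\[
|c_j(b)|=2j^{-1/2}(\sigma/\tau)^j\,|H_{j-1}(b/\tau)|\,p_1(b/\tau),\qquad j\ge1 .
\]
The recurrence $\sqrt j\,H_{j-1}(u)=uH_j(u)-\sqrt{j+1}\,H_{j+1}(u)$ and $H_0=1$ imply that the larger of $|H_j(u)|$ and $|H_{j+1}(u)|$ is at least $(|u|+2)^{-j}$. Hence $\mathcal E(m)\ge\E_b\{c_{m+1}^2+c_{m+2}^2\}\ge e^{-Km}$ for some $K$ and all $m\ge1$.
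\end{proof}

\section{Proof of Theorem \ref{t:con}}

The following proposition collects the standard facts used in the paper.

\begin{proposition}\label{p:facts}
(i) For $n\times n$ matrices, $|AB|_r\le|A|_p|B|_q$ if $0<p,q\le\infty$ and $1/r=1/p+1/q$. If $|A_n-B_n|_r\to0$ for some $r>0$, then the NCMs of $A_nA_n^T$ and $B_nB_n^T$ have the same weak limits.

(ii) For a deterministic $u\in\R^n$ and $1\le p\le n^{1/10}$, the truncated matrices of Section 2 satisfy
\begin{align}
\big(\E_0|(\oW^lu)_j|^p\big)^{1/p}&\le C\sqrt p\,|u|_4,\label{bern}\\
\big(\E_0\|\oW^l\|^p\big)^{1/p}&\le C .\label{norm}
\end{align}

(iii) An $n\times n$ matrix with independent standard Gaussian entries can be realized as
\begin{equation}\label{svd}
G=U\,\mathrm{diag}\{\sqrt{n\lambda_i}\}_{i=1}^n\,V^T,
\end{equation}
where $U,V$ are Haar orthogonal and $U,V,\lambda$ are independent. We have $\max_i\lambda_i\to4$ in probability, and the Kolmogorov distance between the NCM of $\lambda$ and $\nu_{MP}$ is $O_P(n^{-1/8})$. If $u$ is uniform on the unit sphere and $v$ is a fixed unit vector, then $\PP\{|(u,v)|>t\}\le2e^{-nt^2/2}$.

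(iv) Let $X,\eta$ be as in (\ref{Gam}) and $\rho\in[0,1]$. Obtain $X'$ from $X$ by keeping each component with probability $\rho$ and resampling it otherwise, independently, and let $\eta'$ be the corresponding sum. Let $\gamma,\gamma'$ be jointly Gaussian and standard, with correlation $\rho$. Then for every Lipschitz $f$ on $\R^2$
\[
|\E f(\eta,\eta')-\E f(\sigma\gamma,\sigma\gamma')|\le C\,\mathrm{Lip}(f)\,n^{-1/6}.
\]

(v) There is a probability density $\mathcal K$ with $\int|t|\mathcal K(t)\,dt<\infty$ such that the kernels $\mathcal K_\Omega(t)=\Omega\mathcal K(\Omega t)$ satisfy $\int|\mathcal K_\Omega^{(i)}(t)|\,dt\le\Omega^i$ for all $i\ge0$.
\end{proposition}

\begin{proof}
Assertion (i) follows from the inequalities of Horn and Weyl for singular values of products and sums.

For (ii), the summands of $(\oW^lu)_j$ are independent and centered, their variances add up to at most $|u|_2^2\le|u|_4^2$, and they are bounded by $2n^{1/5-1/2+1/4}|u|_4$. Bernstein's inequality bounds the $L^p$ norm by $C(\sqrt p+pn^{-1/20})|u|_4$, which gives (\ref{bern}). Lata{\l}a's theorem \cite{La} states that for independent centered entries
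\[
\E\|A\|\le C\Big(\max_i\Big(\sum_j\E A_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E A_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E A_{ij}^4\Big)^{1/4}\Big).
\]
Hence $\E_0\|\oW^l\|\le C$. The norm is a convex 1-Lipschitz function of entries bounded by $2n^{-3/10}$. So Talagrand's inequality \cite[Theorem 6.10]{BLM} gives $\PP_0\{\|\oW^l\|>C+t\}\le\exp(-cn^{3/5}t^2)$, and (\ref{norm}) follows.

In (iii) the rate of convergence is from \cite{BMY}; any polynomial rate would do. The rest is classical.

For (iv), smooth $f$ at scale $\varepsilon$ and apply Lindeberg's replacement. The third absolute moments of the summands add up to $O(n^{-1/2})$, so the error is at most $C\,\mathrm{Lip}(f)(\varepsilon+\varepsilon^{-2}n^{-1/2})$. Take $\varepsilon=n^{-1/6}$.

For (v), take Jackson's kernel $\mathcal K(t)=c\,(t^{-1}\sin(t/4))^4$ and use Bernstein's $L^1$ inequality for functions of exponential type one.
\end{proof}

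\begin{proof}[Proof of Theorem \ref{t:con}]
Put $m=\lfloor k/2\rfloor$ and $\theta=n^{1/(2k)}\le n^{1/4}$. By (\ref{crit}),
\begin{equation}\label{gain}
\Gamma_n(k)\ge n^{-1/8},\qquad \Lambda^{-2}\theta\,\Gamma_n(k)\ge\Lambda^{-2}n^{1/(4k)}\ge\Lambda^{1/2}.
\end{equation}
All parameters except $X^2$ are sampled independently. We first produce a uniformly distributed unit vector $v$ that is correlated with $x^1$ but independent of any $k$ parameters of the first layer. We then make $v$ a singular vector of a matrix whose moments up to degree $k$ are Gaussian, and round this matrix to obtain $X^2$.

\emph{Step 1: the direction.} Choose $h$ satisfying (\ref{hcond}) with $\E\{h\,\varphi(\eta+b)\}\ge\Gamma_n(k)/2$. Let $h_j$ be its value on the $j$th row of $X^1$ and the bias $b^1_j$. Given the first layer, draw independent signs $\epsilon_j$ with means $h_j$. The rows are independent, so (\ref{hcond}) shows that $\{\epsilon_j\}$ is uniform on $\{\pm1\}^n$ conditionally on any $k$ parameters of the first layer.

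Put $g_j=\epsilon_j|\gamma_j|$, with new independent standard Gaussian $\gamma_j$, and $v=g/\|g\|$. Then $v$ is uniform on the sphere and independent of any $k$ parameters of the first layer. On the other hand, the variables $g_jx^1_j$ are i.i.d., with variance at most $\Phi_0^2$ and mean at least $(2\pi)^{-1/2}\Gamma_n(k)$. Since $|g|_2\to1$ and $\Gamma_n(k)\ge n^{-1/8}$, with probability tending to one
\begin{equation}\label{overlap}
n^{-1/2}(v,x^1)\ge\Gamma_n(k)/4 .
\end{equation}

The matrix $X^2$ will be a function of $v$ and of new independent randomness. Thus the joint law belongs to $\mathcal P_n(k)$ as soon as the entries of $X^2$ are $k$-wise independent with law $\mu$.

\emph{Step 2: the large singular value.} Let $V$ be a Haar orthogonal matrix conditioned to have first column $v$. It is then Haar distributed. Take independent $U$ and $\lambda$ as in (\ref{svd}), and let $u$ be the first column of $U$.

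Each of the $m$ intervals of Lemma \ref{l:match} has $\nu_{MP}$-measure at least $c/\Lambda$. So by Proposition \ref{p:facts} (iii), with probability tending to one $\lambda$ is regular in the sense of that lemma. In this case let $\lambda'$ be the vector given by the lemma, and otherwise let $\lambda'=\lambda$. Put
\[
Z=U\,\mathrm{diag}\{\sqrt{n\lambda'_i}\}_{i=1}^n\,V^T .
\]
For regular $\lambda$ we have
\begin{equation}\label{spike}
\|n^{-1/2}Z-\theta uv^T\|\le\sqrt5 .
\end{equation}

Let $f$ be a polynomial of degree at most $k$ in the matrix entries. The average of $f(U\,\mathrm{diag}\{s_i\}V^T)$ over $U$ and $V$ is a symmetric polynomial in the $s_i$, of degree at most $k$ and even in each $s_i$. It is therefore a polynomial in the sums $\sum_is_i^{2r}$, $r\le m$. By (\ref{power}), $\E f(Z)=\E f(G)$. In particular, for any set $I$ of positions with $1\le|I|\le k$,
\begin{equation}\label{zero}
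\E Z_I=0,\qquad Z_I:=\prod_{(j,\alpha)\in I}Z_{j\alpha}.
\end{equation}

\emph{Step 3: rounding.} For regular $\lambda$, the entry $Z_{j\alpha}$ is the scalar product of a row of $U$ with an independent vector of squared length at most $n(5+\theta^2v_\alpha^2)$. For irregular $\lambda$ it equals $G_{j\alpha}$. By Proposition \ref{p:facts} (iii),
\[
\PP\{|Z_{j\alpha}|>\Lambda^2\}\le2e^{-\sqrt n/2}+2e^{-\Lambda^4/12}+2e^{-\Lambda^4/2}.
\]
So the event $\mathcal B=\{\max_{j,\alpha}|Z_{j\alpha}|\le\Lambda^2\}$ satisfies $\PP(\mathcal B^c)\le e^{-\Lambda^3}$. Put $\widehat Z=\Lambda^{-2}Z\,\mathbf 1_{\mathcal B}$. Given all previous variables, draw independent signs $\xi_{j\alpha}$ with means $\widehat Z_{j\alpha}$, and let $d_I=\E\xi_I=\E\widehat Z_I$.

By (\ref{power}) with $r=1$ we have $\Tr ZZ^T=\Tr GG^T$. Hence $\E Z_I^2\le\E(\Tr GG^T)^{|I|}\le(2n)^{2k}$. By (\ref{zero}) and the Schwarz inequality, $|d_I|\le(2n)^ke^{-\Lambda^3/2}$, and therefore
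\[
d:=\sum_{1\le|I|\le k}|d_I|\le n^{2k}(2n)^ke^{-\Lambda^3/2}\to0 .
\]

Following \cite{AGM}, we remove these biases by an independent random choice. With probability $1/(1+d)$ set $\xi^*=\xi$. For each $I$ with $1\le|I|\le k$, with probability $|d_I|/(1+d)$ let $\xi^*$ be a new uniform sign matrix conditioned on $\xi^*_I=-\mathrm{sign}\,d_I$. Under this conditioning the products over all other nonempty sets have mean zero. Hence $\E\xi^*_I=0$ for $1\le|I|\le k$, which means that the entries of $\xi^*$ are exactly $k$-wise independent uniform signs.

Write $\mu=(\mu_++\mu_-)/2$, where $\mu_+$ and $\mu_-$ are the images of the uniform laws on $(1/2,1)$ and $(0,1/2)$ under the quantile function of $\mu$. Their means are $\pm\kappa$ with $\kappa>0$, and their second moments are at most 2. Given all previous variables, draw the $X^2_{j\alpha}$ independently, from $\mu_+$ if $\xi^*_{j\alpha}=1$ and from $\mu_-$ otherwise. These entries are $k$-wise independent with law $\mu$. This completes the definition of $\PP_n\in\mathcal P_n(k)$.

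\emph{Step 4: saturation.} Since $d\to0$, we may assume that the choice $\xi^*=\xi$ was made. Given the first layer, $U$, $V$ and $\lambda$, the entries of $X^2$ are then independent, with means $\kappa\widehat Z_{j\alpha}$ and variances at most 2. Consequently
\[
\E|W^2x^1-\kappa n^{-1/2}\widehat Zx^1|_2^2\le2\Phi_0^2 .
\]
With probability tending to one, $\lambda$ is regular and $\mathcal B$ occurs. So (\ref{spike}) gives
\[
y^2=\Theta\,\sqrt n\,u+z,\qquad \Theta=\kappa\Lambda^{-2}\theta\,n^{-1/2}(v,x^1),\qquad |z|_2=O_P(1).
\]
By (\ref{gain}) and (\ref{overlap}), $\Theta\to\infty$ in probability. The empirical law of the components of $\sqrt n\,u$ converges to the standard Gaussian law, which has no atom at zero. This proves (\ref{sat}).

Since $\varphi'$ is bounded and vanishes at infinity, (\ref{sat}) implies that the diagonal matrix of the second layer satisfies $|D^2|_2\to0$ in probability. Also $\E|W^l|_2^2=1$ for all $l$. By Proposition \ref{p:facts} (i),
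\[
|J|_{2/(L+1)}\le\Phi_1^{L-1}|D^2|_2\prod_{l=1}^L|W^l|_2\to0
\]
in probability. Hence $\nu_{M^L_n}\to\delta_0$.
\end{proof}

It remains to prove four lemmas. The first compensates one large eigenvalue by a small displacement of many eigenvalues in the bulk.

\begin{lemma}\label{l:match}
Let $2\le k\le\Lambda/(10\log\Lambda)$, $m=\lfloor k/2\rfloor$, $\theta=n^{1/(2k)}$ and $N=\lceil n^{3/4}\rceil$. Put $t_i=1+i/m$, and let $I_i$ be the middle third of $[t_{i-1},t_i]$, $i=1,\dots,m$. Call $\lambda\in[0,5]^n$ regular if each $I_i$ contains more than $N$ of its components. For large $n$ one can assign measurably to every regular $\lambda$ a vector $\lambda'$ with $\lambda'_1=\theta^2$, $\lambda'_2,\dots,\lambda'_n\in[0,5]$ and
\begin{equation}\label{power}
\sum_i(\lambda'_i)^r=\sum_i\lambda_i^r,\qquad r=1,\dots,m .
\end{equation}
\end{lemma}

\begin{proof}
Select a component $\lambda_*\in I_1$, to be replaced by $\theta^2$. Select also $N$ disjoint groups of $m$ other components, each group having one member in each $I_i$. It suffices to move every group within $[1,2]$ so that its $r$th power sum decreases by $(\theta^{2r}-\lambda_*^r)/N$ for $r\le m$.

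For a group $\{s_1,\dots,s_m\}$ put
\[
p(z)=\prod_{i=1}^m(1-s_iz),\qquad q(z)=\exp\Big(\sum_{r=1}^m\frac{\theta^{2r}-\lambda_*^r}{rN}\,z^r\Big),
\]
and let $\widetilde p$ be the Taylor polynomial of $pq$ of degree $m$. Denote by $[\,\cdot\,]$ the sum of the absolute values of the Taylor coefficients; this norm is submultiplicative. Since $\theta^2\ge2$, the exponent in $q$ has norm at most $2\theta^{2m}/N\le2n^{-1/4}$. Hence $[q-1]\le4n^{-1/4}$ and $[\widetilde p-p]\le4\cdot3^mn^{-1/4}$.

On $[1,2]$ the monic polynomial $t^m\widetilde p(1/t)$ thus differs from $\prod_i(t-s_i)$ by at most $4\cdot6^mn^{-1/4}$. At the points $t_0,\dots,t_m$ the latter polynomial has alternating signs and modulus at least $(3m)^{-m}$. Since $(18m)^m\le\Lambda^m\le n^{1/20}$, the signs alternate for $t^m\widetilde p(1/t)$ too. It therefore has $m$ roots $s'_i\in(1,2)$, and $\widetilde p(z)=\prod_i(1-s'_iz)$.

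Comparing the coefficients of $z^r$ in $\log\widetilde p=\log p+\log q+O(z^{m+1})$, we get
\[
\sum_i(s'_i)^r=\sum_is_i^r-(\theta^{2r}-\lambda_*^r)/N,\qquad r\le m,
\]
as required. Selecting components in the order of their indices and placing $\theta^2$ first makes the map measurable.
\end{proof}

The next two lemmas give the lower bounds for $\Gamma_n$, in the notation (\ref{G}) -- (\ref{Em}).

\begin{lemma}\label{l:test}
For large $n$ and every integer $k\ge1$,
\begin{equation}\label{test1}
\Gamma_n(k)\ge\Phi_0^{-1}(2e)^{-k-1}\mathcal E(k)-Cn^{-1/6}.
\end{equation}
If $1\le\omega\le\Lambda$ and $\sigma^2\omega^2\ge48k$, then also
\begin{equation}\label{test2}
\Gamma_n(k)\ge\tfrac12\mathcal G(\omega)-\Phi_0e^{-\sigma^2\omega^2/16}-C\omega n^{-1/6}.
\end{equation}
\end{lemma}

\begin{proof}
With $X'$ as in Proposition \ref{p:facts} (iv), put $\mathsf N_\rho f=\E\{f(X',b)\mid X,b\}$. For $|I|\le k$,
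\[
\E\{\mathsf N_\rho f\mid\{X_\alpha\}_{\alpha\in I},b\}=\sum_{I'\subset I}\rho^{|I'|}(1-\rho)^{|I|-|I'|}\,\E\{f\mid\{X_\alpha\}_{\alpha\in I'},b\}
\]
is a polynomial in $\rho$ of degree at most $k$. Hence $\sum_ia_i\mathsf N_{\rho_i}f$ satisfies the second condition of (\ref{hcond}) whenever $\sum_ia_i\rho_i^j=0$ for $j=0,\dots,k$.

For (\ref{test1}) take $f=\varphi(\eta+b)$, $\rho_i=i/(k+1)$ and $a_i=(-1)^{k+1-i}\binom{k+1}{i}$, $0\le i\le k+1$. Then $h=(2^{k+1}\Phi_0)^{-1}\sum_ia_i\mathsf N_{\rho_i}f$ satisfies (\ref{hcond}). By Proposition \ref{p:facts} (iv) and Mehler's formula, uniformly in $\rho$,
\[
\E\{f\,\mathsf N_\rho f\}=\sum_j\rho^j\,\E_b\{c_j^2(b)\}+O(n^{-1/6}).
\]
By inclusion and exclusion, $\sum_ia_i\rho_i^j$ is the probability that $j$ independent uniform draws from $k+1$ objects include all of them. It is zero for $j\le k$, and at least $(k+1)!/(k+1)^{k+1}\ge e^{-k-1}$ for $j>k$. This proves (\ref{test1}).

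For (\ref{test2}) take $f=\chi(b)e^{i\omega\eta}$, where $|\chi|=1$ and $\chi(b)G_b(\omega)=|G_b(\omega)|$. The characteristic function of $\mu$ satisfies $|\widehat\mu(t)|\le1-t^2/4$ near zero, and $\omega n^{-1/2}\max_\alpha|x^0_\alpha|\le C\Lambda n^{-1/4}$. So for $\rho\le1/2$ we have the pointwise bound
\[
|\mathsf N_\rho f|\le\prod_\alpha\big(\rho+(1-\rho)|\widehat\mu(\omega n^{-1/2}x^0_\alpha)|\big)\le e^{-\sigma^2\omega^2/8}.
\]
Now let $\rho_i=i/(2k)$, $0\le i\le k$, and let $a_i=\prod_{j\ne i}(2k-j)/(i-j)$ be the coefficients of Lagrange extrapolation from these nodes to $\rho=1$. Then
\[
\sum_i|a_i|\le\sum_i\frac{(2k)^k}{i!(k-i)!}\le(4e)^k\le e^{\sigma^2\omega^2/16}.
\]
Thus $|\sum_ia_i\mathsf N_{\rho_i}f|\le e^{-\sigma^2\omega^2/16}$, and $h=\frac12\Re\big(f-\sum_ia_i\mathsf N_{\rho_i}f\big)$ satisfies (\ref{hcond}). Finally, $\E\{f\,\varphi(\eta+b)\}=\mathcal G(\omega)+O(\omega n^{-1/6})$ by Proposition \ref{p:facts} (iv). This proves (\ref{test2}).
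\end{proof}

\begin{lemma}\label{l:reg}
In each of the following cases the conclusion holds for some $K<\infty$.

(i) If $\varphi\notin C^\infty$, then $\mathcal G(\omega)\ge\omega^{-K}$ for arbitrarily large $\omega$.

(ii) If $\varphi\in C^\infty$ satisfies (\ref{rough}) with $a<2$, then $\mathcal G(\omega)\ge e^{-K\omega^a}$ for arbitrarily large $\omega$.

(iii) If $\varphi\in C^\infty$ satisfies (\ref{rough}) with $a=2$, then $\mathcal E(m)\ge e^{-Km}$ for arbitrarily large $m$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for every $K$. Note that $\mathcal G$ is even and bounded, and that $G_b$ is the Fourier transform of $\psi_b=\varphi(\cdot+b)p_\sigma$, where $p_\sigma$ is the density of $\sigma\gamma$.

(i) By Fubini's theorem there is $b$ with $\int|\omega|^K|G_b(\omega)|\,d\omega<\infty$ for all integers $K\ge0$. Then $\psi_b$ is smooth, and so is $\varphi$, a contradiction.

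(ii) In the same way there is $b$ with $\int e^{K|\omega|^a}|G_b(\omega)|\,d\omega<\infty$ for all $K$. We have $|\omega|^m\le(aK)^{-m/a}(m!)^{1/a}e^{K|\omega|^a}$. So Fourier inversion gives, at $t=t_0-b$,
\begin{equation}\label{small}
|\psi_b^{(m)}(t)|\le C_\varepsilon\varepsilon^m(m!)^{1/a}\qquad\text{for every }\varepsilon>0 .
\end{equation}
Cauchy's estimate on the circle of radius $\sqrt m$ gives $|(1/p_\sigma)^{(m)}(t)|\le C^{m+1}\sqrt{m!}$. Since $a<2$, the function $1/p_\sigma$ also satisfies (\ref{small}). By Leibniz's rule so does $\varphi(\cdot+b)=\psi_b/p_\sigma$. This contradicts (\ref{rough}).

(iii) Now there is $b$ with $|c_j(b)|\le C_\varepsilon\varepsilon^j$ for every $\varepsilon>0$. Cram\'er's inequality $|H_j(u)|\le Ce^{u^2/4}$ allows us to differentiate the Hermite series term by term:
\[
\sigma^m\varphi^{(m)}(\sigma u+b)=\sum_{j\ge m}c_j(b)\Big(\frac{j!}{(j-m)!}\Big)^{1/2}H_{j-m}(u).
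\]
Since $j!/(j-m)!\le2^jm!$, we obtain $|\varphi^{(m)}(t_0)|\le C'_\varepsilon\varepsilon^m\sqrt{m!}$ for every $\varepsilon>0$. This contradicts (\ref{rough}).
\end{proof}

The last lemma approximates a neuron whose argument is a sum of terms of rapidly decreasing size. In case (b) the smaller terms, which have higher degree in the parameters, are raised to lower powers. This is why the exponent in (b) does not depend on the depth. For a multi-index $r=(r_0,\dots,r_s)$ we write $|r|=\sum_tr_t$, $r!=\prod_tr_t!$ and $z^r=\prod_tz_t^{r_t}$.

\begin{lemma}\label{l:neuron}
Let $w_A$ be given by (\ref{w}), with (\ref{four}) assumed in case (b), and let $B\ge1$. There is a constant $A$ with the following property. For every integer $s\ge0$, with $R=2^s$, there are real polynomials $T_s(b;z)$ and $Q_s(z)$ in $z=(z_0,\dots,z_s)$, the coefficients of $T_s$ being bounded continuous functions of $b$, such that:

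(i) $|\varphi(b+z_0+\dots+z_s)-T_s(b;z)|\le Q_s(z)$ for all real $b$ and $z$;

(ii) every monomial $z^r$ of $T_s$ and $Q_s$ satisfies $|r|\le w_A(R)$ in case (a) and $\sum_t2^{\beta t}r_t\le w_A(R)$ in case (b), and the uniform norms of the coefficients add up to at most $\exp w_A(R)$;

(iii) if arbitrarily dependent random variables $\Delta_t$ satisfy $\|\Delta_t\|_p\le B\sqrt p\,e^{-2^t}$ for $1\le p\le w_A(R)$, then $\|Q_s(\Delta_0,\dots,\Delta_s)\|_4\le Ae^{-2R}$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $s$. We first find a real function $\varphi_\Omega$ with
\begin{equation}\label{band}
\sup|\varphi-\varphi_\Omega|\le Ce^{-2R},\qquad \sup|\varphi_\Omega^{(i)}|\le C\Omega^i,\quad i\ge0 .
\end{equation}
In case (a) take $\Omega=e^{2R}$ and $\varphi_\Omega=\varphi*\mathcal K_\Omega$. In case (b) take $\Omega=C_1R^{\beta/2}$ with a large $C_1$, and
\[
\varphi_\Omega(t)=\varphi(t)-\int_{|\omega|>\Omega}e^{i\omega t}\frac{g(\omega)}{i\omega}\,d\omega,\qquad\text{so that}\quad\varphi_\Omega'(t)=\int_{|\omega|\le\Omega}e^{i\omega t}g(\omega)\,d\omega .
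\]

Consider the space of smooth functions with the norm $\sup_{i\ge0}\Omega^{-i}\sup|f^{(i)}|$. On it the derivative $\partial$ has norm at most $\Omega$, and the shifts $e^{z\partial}$, $z\in\R$, are isometries commuting with $\partial$. Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
\Big\|e^{z\partial}-\sum_{i<q}\frac{(z\partial)^i}{i!}\Big\|\le\frac{|\Omega z|^q}{q!}.
\end{equation}
We shall choose a finite set $\mathcal I$ of multi-indices and a polynomial $Q$ such that
\begin{equation}\label{op}
\Big\|\prod_{t=0}^se^{z_t\partial}-\sum_{r\in\mathcal I}\frac{z^r\partial^{|r|}}{r!}\Big\|\le Q(z),\qquad \|Q(\Delta)\|_4\le Ce^{-2R}.
\end{equation}
By (\ref{band}), assertions (i) and (iii) then hold for
\[
T_s(b;z)=\sum_{r\in\mathcal I}\varphi_\Omega^{(|r|)}(b)\frac{z^r}{r!},\qquad Q_s=C(e^{-2R}+Q).
\]
In each of the three cases below the coefficients add up to at most $Ce^{3R+2(s+1)\Omega}$, which is at most $\exp w_A(R)$ for large $A$. Also, only moments of order at most $w_A(R)$ are used.

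\emph{Case (a).} Let $q$ be the least even integer with $q\ge(2e^2B\Omega)^2$, so that $q\le e^{CR}$. Take $\mathcal I=\{|r|<q\}$ and $Q=(\Omega\sum_tz_t)^q/q!$. The first bound in (\ref{op}) is (\ref{taylor}). Since $\sum_te^{-2^t}<1$ and $q!\ge(q/e)^q$, we have $\|Q(\Delta)\|_4\le(2eB\Omega/\sqrt q)^q\le e^{-q}\le e^{-2R}$.

\emph{Case (b), $\beta>1$.} Let $q_t$ be the least even integer with
\[
q_t\ge6\cdot2^{s-t},\qquad q_t\ge(eB\Omega)^2\,2^{t+3}e^{-2^t}.
\]
Since $\beta>1$, we have $\sum_{t\le s}2^{\beta t}q_t\le C(R^\beta+\Omega^2)\le C'R^\beta$. Take $\mathcal I=\{r:r_t<q_t\text{ for all }t\}$ and
\[
Q=\prod_t(1+\zeta_t)-1,\qquad \zeta_t=(\Omega z_t)^{q_t}/q_t! .
\]
The first bound in (\ref{op}) follows by applying (\ref{taylor}) to each factor. At $z=\Delta$,
\[
\|\zeta_t\|_{2^{t+3}}\le\big(eB\Omega\,2^{(t+3)/2}e^{-2^t}q_t^{-1/2}\big)^{q_t}\le e^{-2^{t-1}q_t}\le e^{-3R}.
\]
Since $\sum_t2^{-t-3}\le1/4$, H\"older's inequality bounds the $L^4$ norm of each nonempty product of distinct $\zeta_t$ by $e^{-3R}$. There are fewer than $2R$ such products, so $\|Q(\Delta)\|_4\le2e^{-2R}$.

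\emph{Case (b), $\beta=1$.} Put $\langle r\rangle=\sum_t2^tr_t$ and $\mathcal I=\{\langle r\rangle\le q\}$, where $q=C_2R$ with a large $C_2$. Let $\mathcal J=\{q<\langle r\rangle\le2q\}$ and $\zeta_r=\Omega^{|r|}z^r/r!$.

Expand $e^{z_0\partial}$ to the highest order allowed by $\mathcal I$. In each resulting polynomial term expand $e^{z_1\partial}$ to the highest order still allowed, and so on. Every remainder corresponds to a different multi-index $r=(r_0,\dots,r_t,0,\dots,0)$ with $r_t\ge1$ and $q<\langle r\rangle\le q+2^t$. Its norm is at most $|\zeta_r|$, by (\ref{taylor}) and because the unexpanded factors are isometries. Hence the first bound in (\ref{op}) holds with
\[
Q=\sum_{r\in\mathcal J}\big(e^{-3R}+e^{3R}\zeta_r^2\big)\ge\sum_{r\in\mathcal J}|\zeta_r| ,
\]
and all monomials satisfy $\langle r\rangle\le4q$.

Since $\sum_te^{-2^{t-1}}\le2$, the multinomial theorem gives $e^{-\langle r\rangle/2}/r!\le2^{|r|}/|r|!$. So at $z=\Delta$ and for $r\in\mathcal J$, H\"older's inequality yields
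\[
\|\zeta_r\|_8\le\frac{(B\Omega\sqrt{8|r|})^{|r|}e^{-\langle r\rangle}}{r!}\le e^{-q/2}\Big(\frac{16B\Omega}{\sqrt{|r|}}\Big)^{|r|}\le\exp\big(-q/2+128B^2\Omega^2\big).
\]
As $\Omega^2=C_1^2R$, this is at most $e^{-3R}$ if $C_2$ is large. Finally, $|\mathcal J|\le(2q+1)^{s+1}\le Ce^R$, and the second bound in (\ref{op}) follows.
\end{proof}

\end{document}
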